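\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\asp}{\alpha_{\mathrm{SP}}}
\newcommand{\var}{\operatorname{var}}

\begin{document}
\title{Hazard Rate Flooring: The Tail of a Sum of Independent Weibull, Log-Normal and Related Variates to Within Universal Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exponential twisting and the saddlepoint method require a moment generating function, which heavy-tailed random variables do not have. We recover both methods by putting a floor under the hazard rates and integrating over the height of the floor. We consider $N$ independent positive summands, not necessarily identically distributed. Each hazard rate is assumed to be nonincreasing beyond some point, and to give a log-concave density when it is frozen at that point. This covers all Weibull, Log-normal, Gamma and Pareto (Lomax) distributions. We prove that the probability $\alpha$ that the sum exceeds a threshold is exactly a positive mixture of log-concave densities. The resulting saddlepoint formula $\asp$ satisfies $0.72\le\alpha/\asp\le1.78$ for every $N$, every threshold and all distributions in the class. In the same generality, we construct an unbiased estimator whose modulus never exceeds $6.62\,\alpha$. When the hazard functions are concave on the whole half-line, a minmax twisting parameter gives a nonnegative estimator bounded by $N!\,e^{N-1}N^{-N}\alpha\le\sqrt N\alpha$, and this constant is attained. Its relative error vanishes at large thresholds if, in addition, the summands are identically distributed and subexponential. The formula and the estimators use one-dimensional integrals and scalar equations, which we treat as exactly computable.
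\end{abstract}

\section{Introduction}

The aggregate interference at a wireless receiver is a sum of random variables (RVs), often modeled as Log-normal or Weibull with parameters that vary from one interferer to the next. A basic quantity is the probability $\alpha$ that a sum of $N$ such RVs exceeds a threshold $\gamma$. Depending on $N$, $\gamma$ and the parameters, this event may be caused by one large term, by a small excess in every term, or by both. One would therefore like a method whose accuracy does not depend on the regime.

For light tails, the standard tools are the saddlepoint approximation \cite{daniels,jensen} and Importance Sampling (IS) by exponential twisting. Both need a finite Moment Generating Function (MGF). For heavy tails, Juneja and Shahabuddin \cite{js} proposed to multiply the hazard rate by a constant. Ben Rached, Benkhelifa, Kammoun, Alouini and Tempone \cite{source} extended this hazard rate twisting to non-identical summands with eventually concave hazard functions. They chose its parameter by minimizing the maximum of the likelihood ratio and proved logarithmic efficiency; see also \cite{improved}. Other estimators have stronger guarantees in particular settings. The conditional Monte Carlo estimator of \cite{ak} has bounded relative error for independent and identically distributed (i.i.d.) regularly varying summands, and further distributions are treated in \cite{hk}. The state-dependent sampler of \cite{bl} has this property for i.i.d. subexponential summands. These are statements about fixed distributions as $\gamma\to\infty$. A growing $N$ is allowed in \cite{mjb}, for large deviations of i.i.d. regularly varying sums. General independent summands are handled in \cite{soc} by optimal control, with numerical evidence of efficiency. For integer-valued summands, dynamic programming gives a polynomial-time approximation scheme \cite{lishi}.

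Analytical estimates of $\alpha$ usually start by truncating the summands. For arbitrary i.i.d. RVs, Hahn and Klass \cite{hahnklass} obtained in this way a quantity $A$ with $cA^2\le\alpha\le2A$, where $c>0$ is universal. Related methods determine the quantiles of the sum up to constant factors \cite{kn}, or the asymptotics of $\log\alpha$ \cite{bmp}. Precise asymptotics for i.i.d. sums of Weibull type are known zone by zone as $N\to\infty$ \cite{nagaev,eju}, and \cite{eju} derives them from a two-variable saddlepoint analysis. A recent approximation that joins the zones is given in \cite{burov}. We know of no earlier formula of saddlepoint type whose ratio to $\alpha$ lies between two absolute constants for all $N$, all $\gamma$ and all parameter values, even within the heavy-tailed Weibull family.

In this paper, we ask whether the concavity of the hazard function, which serves in \cite{source} to locate the worst likelihood ratio, can be used to restore exponential twisting itself. We show that it can. We raise the tail of each hazard rate to a floor $r$, which makes the summands light-tailed, and then lower the floor to zero. The floored sum increases to the true sum, and we decompose $\alpha$ according to the value of $r$ at which it crosses $\gamma$. Under a condition on the body of each distribution, every term of this decomposition is a log-concave density, for which the saddlepoint method is accurate to within universal constants. Section II gives the setting and lists the contributions. Section III develops the method and contains the proofs. Section IV verifies the assumption for the usual distributions, and Section V compares the guarantees with the results reported in \cite{source}.

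\section{Mathematical Background}

\subsection{Problem Setting}

Let $X_1,\dots,X_N$ be independent positive RVs with Probability Density Functions (PDFs) $f_j$ and tails $\Fb_j(x)=\PP(X_j>x)$. The hazard rate and the hazard function of $X_j$ are $\lambda_j=f_j/\Fb_j$ and $\Lambda_j=-\log\Fb_j$. The RVs $E_j=\Lambda_j(X_j)$ are independent standard exponentials. We study
\begin{align}
\alpha=\PP(S_N>\gamma),\qquad S_N=X_1+\dots+X_N,\qquad\gamma>0.
\end{align}
Throughout, $E$ and $E'$ are two more standard exponentials, independent of each other and of the $X_j$, and $z_+=\max(z,0)$.

\subsection{Importance Sampling and Saddlepoint Approximation}

If $T$ is an unbiased estimator of $\alpha$, the number of runs needed for a given relative accuracy is proportional to the relative variance $\var[T]/\alpha^2$. The estimator has bounded (or vanishing) relative error if this ratio stays bounded (or tends to zero) as $\gamma\to\infty$.

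Hazard rate twisting samples $X_j$ with hazard rate $(1-\theta)\lambda_j$, where $0\le\theta<1$. Its second moment is $(1-\theta)^{-N}\E[e^{-\theta\sum_jE_j};S_N>\gamma]$. Restricting the expectation to $\{X_1>\gamma\}$ shows that this is at least
\begin{align}\label{hrt}
\frac{e^{-(1+\theta)\Lambda_1(\gamma)}}{(1-\theta^2)^N}
\ge\frac{e^{(1-\theta)\Lambda_1(\gamma)}}{2^N(1-\theta)^N}\,\Fb_1(\gamma)^2
\ge\left(\frac{e\Lambda_1(\gamma)}{2N}\right)^N\Fb_1(\gamma)^2 .
\end{align}
For i.i.d. subexponential summands, $\alpha\sim N\Fb_1(\gamma)$. The relative variance then grows at least like $(\log(1/\alpha))^N$, however $\theta$ is chosen.

Now let $p$ be a log-concave PDF whose support is a half-line $[a,\infty)$, and let $M=e^K$ be its MGF. Then $K$ is finite on $(-\infty,\theta_+)$, where $-\theta_+$ is the limiting slope of $\log p$. If $\theta_+<\infty$, then $e^{\theta_+x}p(x)$ is nondecreasing, so $K(\theta)\to\infty$ as $\theta\uparrow\theta_+$. In all cases $K'$ increases from $a$ to $\infty$, and each $t>a$ has a unique saddlepoint $\theta$ with $K'(\theta)=t$. The twisted PDF $p_\theta(x)=e^{\theta x-K(\theta)}p(x)$ is log-concave, with mean $t$ and variance $\sigma^2=K''(\theta)$. The saddlepoint approximation $\widehat p$ of $p$ is given by
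\begin{align}\label{sp}
\widehat p(t)=\frac{e^{K(\theta)-\theta t}}{\sqrt{2\pi K''(\theta)}},
\qquad\text{so that}\qquad
\frac{p(t)}{\widehat p(t)}=\sqrt{2\pi}\,\sigma p_\theta(t).
\end{align}

We use three published facts.
\begin{itemize}
\item Marginals of log-concave functions are log-concave, and hence so are convolutions (Pr\'ekopa \cite{prekopa}).
\item For bounded nonempty convex sets $C,C'\subset\mathbb R^N$, we have $\mathrm{vol}(C+C')^{1/N}\ge\mathrm{vol}(C)^{1/N}+\mathrm{vol}(C')^{1/N}$ (the Brunn--Minkowski inequality \cite{gardner}).
\item A log-concave PDF $g$ on $\mathbb R$ with mean $\mu$ and standard deviation $s$ satisfies
\begin{align}\label{frad}
\frac1{\sqrt{12}}\le s\,g(\mu)\le\frac1{\sqrt2},\qquad s\,\sup g\le1
\end{align}
(Fradelizi \cite{fradelizi}; the inequalities are stated in this form in \cite{tang,gmpp}).
\end{itemize}

\subsection{Main Contributions}

By \eqref{sp} and \eqref{frad}, the saddlepoint approximation of a log-concave PDF is always correct to within a constant factor. Our work consists in reducing heavy-tailed sums to this known case. The results are as follows.
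\begin{itemize}
\item Under Assumption \ref{A} below, $\alpha$ is an explicit positive mixture of log-concave PDFs (Lemmas \ref{identity} and \ref{lc}). This gives a saddlepoint formula with $\sqrt{\pi/6}\le\alpha/\asp\le\sqrt\pi$ (Theorem \ref{thm:sp}).
\item Under the same assumption, an unbiased estimator has relative variance below $43$ for every $N$ and $\gamma$ (Theorem \ref{thm:est}). Under the sole assumption of \cite{source}, the relative error is still bounded in $\gamma$, with a constant that depends on the summands (Corollary \ref{cor}).
\item For concave hazard functions, the minmax principle of \cite{source}, applied after flooring, gives an upper bound on $\alpha$ that is tight to within the factor $N!\,e^{N-1}N^{-N}$, and this factor is attained (Theorem \ref{thm:mm}). The bound is asymptotically exact if the hazard rates tend to zero and $\alpha\sim\sum_j\Fb_j(\gamma)$ (Theorem \ref{thm:vre}).
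\end{itemize}

\section{Proposed Hazard Rate Flooring}

\subsection{General Approach}

\begin{assump}\label{A}
For each $j$, the PDF $f_j$ is positive on $(0,\infty)$, and there is $\eta_j\in[0,\infty]$ such that
\begin{enumerate}
\item[(a)] $\lambda_j$ is nonincreasing on $\{x>0:x\ge\eta_j\}$;
\item[(b)] if $\eta_j>0$, the PDF whose hazard rate is $\lambda_j(\min(x,\eta_j))$ is log-concave.
\end{enumerate}
\end{assump}

For finite $\eta_j$, part (a) is the concavity assumption of \cite{source}. The case $\eta_j=0$ allows any concave hazard function, and the case $\eta_j=\infty$ allows any log-concave PDF that is positive on $(0,\infty)$.

Put $\rho_j=\lambda_j(\eta_j)$, with the conventions $\rho_j=\infty$ if $\eta_j=0$ and $\rho_j=0$ if $\eta_j=\infty$. For $r>0$, define the floored hazard rate and the floored RV by
\begin{align}\label{floor}
\lambda_{j,r}(x)=\begin{cases}\lambda_j(x),&x\le\eta_j,\\ \max\{\lambda_j(x),\min(r,\rho_j)\},&x>\eta_j,\end{cases}
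\qquad
X_{j,r}=\int_0^{X_j}\frac{\lambda_j(x)}{\lambda_{j,r}(x)}\,dx\le X_j .
\end{align}
For $r<\rho_j$, the floor acts beyond the point
\begin{align}
a_j(r)=\inf\{x>\eta_j:\lambda_j(x)<r\},
\end{align}
with $\inf\emptyset=\infty$, and
\begin{align}\label{excess}
X_{j,r}=\min(X_j,a_j(r))+\frac1r\big(E_j-\Lambda_j(a_j(r))\big)_+ .
\end{align}
For $r\ge\rho_j$ and $\eta_j<\infty$, the same formula holds with $\eta_j$ and $\rho_j$ in place of $a_j(r)$ and $r$. For $\eta_j=\infty$ we have $X_{j,r}=X_j$. By the lack of memory of $E_j$, the RV $X_{j,r}$ has hazard rate $\lambda_{j,r}$ in all cases. We write $f_{j,r}$ for its PDF and $M_{j,r}$ for its MGF. For $r\ge\rho_j$, $f_{j,r}$ is the log-concave PDF in (b).

Let $S^{(r)}=\sum_jX_{j,r}$, and let $S^{(\infty)}$ be its limit as $r\to\infty$. The terms with $\eta_j=0$ disappear in this limit, since they are at most $E_j/r$. If some $\eta_j$ is positive, $S^{(\infty)}$ therefore has a log-concave PDF, which we call $p_0$. Otherwise $S^{(\infty)}=0$, and the terms involving $p_0$ below are to be omitted.

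For $r<\rho_i$ with $a_i(r)<\infty$, let $p_{i,r}$ be the PDF of
\begin{align}\label{component}
a_i(r)+\frac{E+E'}{r}+\sum_{j\ne i}X_{j,r}.
\end{align}
Its cumulant generating function is
\begin{align}\label{cgf}
K_{i,r}(\theta)=\theta a_i(r)-2\log(1-\theta/r)+\sum_{j\ne i}\log M_{j,r}(\theta).
\end{align}
Finally, let $R_i=\{r\in(0,\rho_i):a_i(r)<\gamma\}$.

\begin{lem}\label{identity}
Under Assumption \ref{A}, for every $\gamma>0$,
\begin{align}\label{mix}
\alpha=\int_\gamma^\infty p_0(t)\,dt+\sum_{i=1}^N\int_{R_i}\frac{\Fb_i(a_i(r))}{r^2}\,p_{i,r}(\gamma)\,dr .
\end{align}
\end{lem}

\begin{proof}
Let $r'=\min(r,\rho_j)$. For $x>\eta_j$,
\[
1-\frac{\lambda_j(x)}{\lambda_{j,r}(x)}=\Big(1-\frac{\lambda_j(x)}{r'}\Big)_+=\int_0^{r'}\lambda_j(x)\mathbf 1_{(\lambda_j(x)<s)}\frac{ds}{s^2}.
\]
By (a), the set $\{x>\eta_j:\lambda_j(x)<s\}$ equals $(a_j(s),\infty)$ up to an endpoint. Integrating over $\eta_j<x<X_j$ gives
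\[
X_j-X_{j,r}=\int_0^{\min(r,\rho_j)}\big(E_j-\Lambda_j(a_j(s))\big)_+\frac{ds}{s^2}.
\]
Hence $r\mapsto S^{(r)}$ is absolutely continuous and decreases from $S_N$ to $S^{(\infty)}$. For a continuous function $\xi\ge0$ with compact support in $(0,\infty)$, the chain rule yields
\begin{align}\label{chain}
\int_{S^{(\infty)}}^{S_N}\xi(t)\,dt=\sum_{i=1}^N\int_0^{\rho_i}\big(E_i-\Lambda_i(a_i(r))\big)_+\,\xi(S^{(r)})\,\frac{dr}{r^2}.
\end{align}
The left side has expectation $\int\xi(t)[\PP(S_N>t)-\PP(S^{(\infty)}>t)]\,dt$. On the right side, the excess $z=E_i-\Lambda_i(a_i(r))$ is positive with probability $\Fb_i(a_i(r))$. On that event it is a standard exponential, and $X_{i,r}=a_i(r)+z/r$ by \eqref{excess}. Since $ze^{-z}$ is the PDF of $E+E'$,
\[
\E\big[z_+\,\xi(S^{(r)})\big]=\Fb_i(a_i(r))\int\xi(t)\,p_{i,r}(t)\,dt .
\]
The PDF $p_{i,r}$ vanishes on $(-\infty,a_i(r)]$. Thus \eqref{mix} holds for almost every $\gamma$.

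It remains to show that the integrals over $r$ in \eqref{mix} are continuous in $\gamma$. Let $\gamma$ vary in $[c,C]\subset(0,\infty)$. Each $p_{i,r}$ is continuous and bounded by $r/e$. Only levels $r>\lambda_i(C)>0$ contribute, because $a_i(r)<C$ implies $\lambda_i(C)<r$. Dominated convergence therefore applies on every bounded range of $r$.

The range is unbounded only if $\eta_i=0$. In that case, take $r$ larger than $\lambda_i(c/(2N))$ and than all the finite $\rho_j$, so that $a_i(r)\le c/(2N)$. If $N$ positive terms add up to $\gamma$, one of them is at least $c/N$. So $p_{i,r}(\gamma)$ is at most the sum of the suprema on $[c/N,\infty)$ of the PDFs of $a_i(r)+(E+E')/r$ and of the $X_{j,r}$, $j\ne i$. The first PDF is at most $1/(y-a_i(r))\le2N/c$ at any $y\ge c/N$. If $\eta_j=0$, then $f_{j,r}$ is nonincreasing, so $f_{j,r}(y)\le1/y\le N/c$. If $\eta_j>0$, then $f_{j,r}$ is a bounded PDF that does not depend on $r$. The integrand is thus $O(r^{-2})$ uniformly in $\gamma\in[c,C]$, and dominated convergence applies again.
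\end{proof}

The floored RVs need not be log-concave. For instance, a floored Weibull PDF with shape parameter less than $1$ is still unbounded at the origin. The next lemma shows that a single exponential term, whose rate equals the floor, makes the whole sum log-concave. Define
\begin{align}
h_j(x)=e^{rx}f_{j,r}(x),\qquad V_j(y)=\int_0^yh_j(x)\,dx .
\end{align}

\begin{lem}\label{lc}
Under Assumption \ref{A}, for every $r>0$ and every $J\subset\{1,\dots,N\}$, the RV $E/r+\sum_{j\in J}X_{j,r}$ has a log-concave PDF. In particular, every $p_{i,r}$ is log-concave.
\end{lem}

\begin{proof}
We first show that $\log V_j$ is concave, that is, that $V_j/h_j$ is nondecreasing. This holds on any interval starting at $0$ on which $h_j$ is log-concave, because
\[
\frac{V_j(y)}{h_j(y)}=\int_0^y\frac{h_j(y-s)}{h_j(y)}\,ds
\]
and the integrand is then nondecreasing in $y$. By (b), this covers $(0,\infty)$ if $r\ge\rho_j$, and it covers $(0,\eta_j]$ if $r<\rho_j$. In the latter case, $\lambda_{j,r}$ is nonincreasing and at least $r$ from $\eta_j$ onward. Hence
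\begin{align}\label{hdec}
h_j(x)=\lambda_{j,r}(x)\exp\Big(-\int_0^x(\lambda_{j,r}(y)-r)\,dy\Big)\quad\text{is nonincreasing for }x\ge\eta_j,
\end{align}
and $V_j/h_j$ is nondecreasing there too.

The remaining step is the mirror image of the closure of increasing hazard rates under convolution \cite{barlow}. We may assume that $J$ is not empty. The PDF of $E/r+\sum_{j\in J}X_{j,r}$ at $t>0$ is $re^{-rt}H(t)$, where
\begin{align}\label{H}
H(t)=\int_{(0,\infty)^J}\mathbf 1_{(\sum_jy_j\le t)}\prod_{j\in J}h_j(y_j)\,dy .
\end{align}
The inverse $q_j$ of the increasing concave function $\log V_j$ is convex. Substituting $y_j=q_j(u_j)$ gives
\[
H(t)=\int\mathbf 1_{(\sum_jq_j(u_j)\le t)}\,e^{\sum_ju_j}\,du ,
\]
where $u$ ranges over a product of intervals. The integrand is log-concave in $(u,t)$, so $H$ is log-concave by Pr\'ekopa's theorem. Finally, $p_{i,r}$ is obtained from the case $J=\{j:j\ne i\}$ by a shift and a convolution with an exponential PDF.
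\end{proof}

\begin{rem}
The twisting parameter of \cite{source} is found by minimizing $\sum_j\Lambda_j(x_j)$ subject to $\sum_jx_j=\gamma$. For continuous hazard rates, the nonzero coordinates of a minimizer satisfy $\lambda_j(x_j)=r$ for a common multiplier $r$. The floor in \eqref{floor} plays the role of this multiplier, and \eqref{mix} integrates over all its values.
\end{rem}

\subsection{Uniform Accuracy Criterion}

Replacing each PDF in \eqref{mix} by its saddlepoint approximation \eqref{sp}, we define
\begin{align}\label{asp}
\asp=\int_\gamma^\infty\widehat p_0(t)\,dt+\sum_{i=1}^N\int_{R_i}\frac{\Fb_i(a_i(r))}{r^2}\,\widehat p_{i,r}(\gamma)\,dr .
\end{align}
By \eqref{cgf}, this formula involves only the MGFs of the individual floored RVs. For i.i.d. summands, $N$ enters only as a scalar parameter.

\begin{thm}\label{thm:sp}
Under Assumption \ref{A}, for every $N\ge1$ and every $\gamma>0$,
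\begin{align}
\sqrt{\pi/6}\;\asp\le\alpha\le\sqrt\pi\;\asp .
\end{align}
\end{thm}

\begin{proof}
By Lemma \ref{lc}, \eqref{sp} and \eqref{frad}, the ratios $p_0(t)/\widehat p_0(t)$ and $p_{i,r}(\gamma)/\widehat p_{i,r}(\gamma)$ lie between $\sqrt{2\pi/12}$ and $\sqrt{2\pi/2}$. It suffices to integrate these inequalities against the positive weights of Lemma \ref{identity}.
\end{proof}

The remaining error can be removed by simulation. Draw a component of \eqref{asp} in proportion to its contribution. That is, either draw $t>\gamma$ with density $\widehat p_0(t)/\asp$ and put $p=p_0$, or draw $(i,r)$ with density $r^{-2}\Fb_i(a_i(r))\widehat p_{i,r}(\gamma)/\asp$ and put $p=p_{i,r}$ and $t=\gamma$. Let $M$, $\theta$ and $\sigma$ be associated with $p$ and $t$ as in \eqref{sp}.

The twisted PDF $p_\theta$ is the PDF of a constant plus a sum of independent terms. These terms are the twisted floored RVs, which we call \emph{ordinary}, and, if $p=p_{i,r}$, two exponentials of rate $r-\theta$. If $p=p_{i,r}$, a \emph{group} is the sum of one of these exponentials and any set of ordinary terms. If $p=p_0$, a group is the sum of any nonempty set of ordinary terms. Twisting preserves log-concavity, so by Lemma \ref{lc} every group has a log-concave PDF. We estimate $\sigma p_\theta(t)$ in one of two ways.

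\emph{Case A: some ordinary term has variance at least $\sigma^2/3$.} Let $g$ be the PDF of a group that has this term as its only ordinary term. Sample the rest $W$ of the twisted sum, including the constant, and put
\begin{align}\label{ZA}
Z=\sigma g(t-W).
\end{align}

\emph{Case B: all ordinary terms have variance less than $\sigma^2/3$.} We randomize the Fourier inversion integral, an idea used for light-tailed sums in \cite{dja}. Let $m(u)=\min(1,9/u^2)$, sample $U$ with PDF $m/6$ on $(0,\infty)$, and put
\begin{align}\label{ZB}
Z=\frac6\pi\,\frac{\operatorname{Re}\varphi(U)}{m(U)},\qquad
\varphi(u)=e^{-\mathrm iut/\sigma}\,\frac{M(\theta+\mathrm iu/\sigma)}{M(\theta)},\qquad \mathrm i=\sqrt{-1}.
\end{align}

\begin{thm}\label{thm:est}
Under Assumption \ref{A}, for every $N\ge1$ and every $\gamma>0$, the estimator $T=\sqrt{2\pi}\,\asp Z$ satisfies
\begin{align}
\E[T]=\alpha,\qquad|T|\le\frac{12\sqrt3}{\pi}\,\alpha<6.62\,\alpha,\qquad\var[T]<43\,\alpha^2 .
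\end{align}
\end{thm}

\begin{proof}
We show that, given the component, $\E[Z]=\sigma p_\theta(t)$ and $|Z|\le6/\pi$. In Case A, the first claim is the convolution formula. The group has variance at least $\sigma^2/3$, so \eqref{frad} gives $0\le Z\le\sqrt3<6/\pi$.

In Case B, we divide the terms into two groups. Start with one exponential on each side if $p=p_{i,r}$, and with two empty sides if $p=p_0$. Add the ordinary terms one at a time to the side with the smaller variance. The two variances always differ by less than $\sigma^2/3$. Their final values $s_1^2$ and $s_2^2$ add up to $\sigma^2$, so both are positive and $s_1s_2\ge\sqrt2\,\sigma^2/3$.

A log-concave PDF with standard deviation $s$ is unimodal, so by \eqref{frad} its total variation is at most $2/s$. Integration by parts bounds its characteristic function at $v$ by $2/(s|v|)$. Since $\varphi$ is the characteristic function of the standardized twisted sum,
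\[
|\varphi(u)|\le\min\Big(1,\frac{4\sigma^2}{s_1s_2u^2}\Big)\le\min\Big(1,\frac{6\sqrt2}{u^2}\Big)\le m(u).
\]
Hence $|Z|\le6/\pi$, and Fourier inversion gives $\E[Z]=\pi^{-1}\int_0^\infty\operatorname{Re}\varphi(u)\,du=\sigma p_\theta(t)$.

By \eqref{sp}, the conditional mean of $T$ is $\asp\,p(t)/\widehat p(t)$. Averaging over the component gives the right side of \eqref{mix}, so $\E[T]=\alpha$. By Theorem \ref{thm:sp}, $\sqrt{2\pi}\,\asp\le\sqrt{12}\,\alpha$, which gives the bound on $|T|$. Finally, $\var[T]\le(432/\pi^2-1)\alpha^2<43\alpha^2$.
\end{proof}

Part (b) of the assumption can be dropped at the price of a constant that depends on the summands.

\begin{cor}\label{cor}
Suppose only that each $\Lambda_j$ is finite and concave on some interval $[\eta_j,\infty)$. Then, for every $\gamma>0$, the above construction gives an unbiased estimator $T'$ of $\alpha$ with $|T'|\le6.62\,e^{\sum_j\Lambda_j(\eta_j)}\alpha$.
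\end{cor}

\begin{proof}
Sample $b_j=\min(X_j,\eta_j)$ under the original distribution, and let $\alpha(b)=\PP(S_N>\gamma\mid b)$. Given $b$, the RVs $X_j-\eta_j$ with $b_j=\eta_j$ are independent and have concave hazard functions. Their hazard rates are positive because $\Lambda_j(x)\to\infty$. Let $T'$ be the estimator of Theorem \ref{thm:est} for their sum and the threshold $\gamma-\sum_jb_j$. If there are no such RVs, or if this threshold is not positive, then $\alpha(b)$ is $0$ or $1$, and we put $T'=\alpha(b)$. In all cases, $\E[T'\mid b]=\alpha(b)$ and $|T'|\le6.62\,\alpha(b)$. By stochastic ordering,
\[
\alpha(b)\le\PP(S_N>\gamma\mid X_j>\eta_j\text{ for all }j)\le e^{\sum_j\Lambda_j(\eta_j)}\alpha .\qedhere
\]
\end{proof}

\subsection{The Minmax Twisting Parameter}

The estimator $T$ may take negative values. For concave hazard functions there is a nonnegative one, whose bound is smaller for moderate $N$. In this subsection, $\eta_j=0$ for all $j$, so the term $p_0$ is absent.

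Fix $i$ and $r\in R_i$, and put $\ell=\gamma-a_i(r)$ and $W=\sum_{j\ne i}X_{j,r}$. Let $\E_\theta$ denote expectation when the terms of $W$ are exponentially twisted by $\theta<r$. With $\chi(z)=z_+e^{1-z}\in[0,1]$, we have
\begin{align}\label{weight}
\frac{p_{i,r}(\gamma)}{r^2}=\E\big[(\ell-W)_+e^{-r(\ell-W)}\big]=w_{i,r}(\theta)\,\E_\theta\big[\chi\big((r-\theta)(\ell-W)\big)\big],
\end{align}
where
\begin{align}
w_{i,r}(\theta)=\frac{e^{-\theta\ell-1}}{r-\theta}\prod_{j\ne i}M_{j,r}(\theta).
\end{align}
Thus $w_{i,r}(\theta)$ bounds the IS weight and, following \cite{source}, we minimize this bound. The function $\log w_{i,r}$ is strictly convex. It tends to infinity as $\theta\uparrow r$, and also as $\theta\to-\infty$ because $\PP(W\le\ell/2)>0$. Its minimizer $\theta^*=\theta^*(i,r)$ is the unique solution of
\begin{align}\label{thetastar}
\frac1{r-\theta}+\sum_{j\ne i}\frac{M_{j,r}'(\theta)}{M_{j,r}(\theta)}=\ell .
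\end{align}
Let
\begin{align}\label{B}
B=\sum_{i=1}^N\int_{R_i}\Fb_i(a_i(r))\,w_{i,r}(\theta^*)\,dr,\qquad\kappa_N=\frac{N!\,e^{N-1}}{N^N}.
\end{align}
Stirling's bound $N!\le eN^{N+1/2}e^{-N}$ gives $\kappa_N\le\sqrt N$.

\begin{lem}\label{bm}
If Assumption \ref{A} holds with all $\eta_j=0$, then $w_{i,r}(\theta^*)\le\kappa_N\,p_{i,r}(\gamma)/r^2$ for every $i$ and every $r\in R_i$.
\end{lem}

\begin{proof}
For $s>0$, let
\begin{align}\label{G}
G(s)=\E\big[e^{rW}(s-W)_+\big]=\int\Big(s-\sum_{j\ne i}y_j\Big)_+\prod_{j\ne i}h_j(y_j)\,dy ,
\end{align}
so that $p_{i,r}(\gamma)/r^2=e^{-r\ell}G(\ell)$. By \eqref{hdec}, each $V_j$ is concave, so its inverse is convex. The substitution $u_j=V_j(y_j)$ shows that $G(s)$ is the volume of the bounded convex set
\[
C_s=\Big\{u\in\mathbb R^N:\ u_i>0,\ \ 0<u_j<V_j(\infty)\text{ for }j\ne i,\ \ u_i+\sum_{j\ne i}V_j^{-1}(u_j)\le s\Big\}.
\]
For $0\le\tau\le1$ we have $(1-\tau)C_s+\tau C_{s'}\subset C_{(1-\tau)s+\tau s'}$. By the Brunn--Minkowski inequality, $G^{1/N}$ is concave on $(0,\infty)$. It is also strictly increasing, so its tangent at $\ell$ has positive slope. Hence there is $b>0$ such that
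\begin{align}\label{tangent}
G(s)\le G(\ell)\Big(1+\frac{s-\ell}{b}\Big)_+^N\qquad\text{for all }s>0.
\end{align}
For $\delta>0$, \eqref{G} gives $\int_0^\infty e^{-\delta s}G(s)\,ds=\delta^{-2}\prod_{j\ne i}M_{j,r}(r-\delta)$. Therefore
\begin{align}
w_{i,r}(r-\delta)&=e^{-r\ell-1}\,\delta\int_0^\infty e^{-\delta(s-\ell)}G(s)\,ds\nonumber\\
&\le e^{-r\ell-1}G(\ell)\,\delta\int_{-b}^\infty e^{-\delta z}\Big(1+\frac zb\Big)^Ndz
=e^{-r\ell}G(\ell)\,\frac{N!\,e^{\delta b-1}}{(\delta b)^N}.\label{lap}
\end{align}
The choice $\delta=N/b$ proves the lemma.
\end{proof}

Draw $(i,r)$ with density $\Fb_i(a_i(r))w_{i,r}(\theta^*)/B$, sample $W$ under the twist $\theta^*$, and put
\begin{align}\label{Tplus}
T_+=B\,\chi\big((r-\theta^*)(\ell-W)\big).
\end{align}

\begin{thm}\label{thm:mm}
Suppose that Assumption \ref{A} holds with all $\eta_j=0$. For every $N\ge1$ and every $\gamma>0$,
\begin{align}
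\alpha\le B\le\kappa_N\alpha,\qquad\E[T_+]=\alpha,\qquad0\le T_+\le B,\qquad
\frac{\var[T_+]}{\alpha^2}\le\frac B\alpha-1\le\sqrt N-1 .
\end{align}
For i.i.d. exponential summands, $B=\kappa_N\alpha$ at every threshold.
\end{thm}

\begin{proof}
Lemma \ref{identity} and \eqref{weight} give $\alpha\le B$ and $\E[T_+]=\alpha$. Lemmas \ref{identity} and \ref{bm} give $B\le\kappa_N\alpha$. Since $0\le T_+\le B$, we have $\E[T_+^2]\le B\alpha$.

For exponentials of rate $\lambda$, we have $R_i=(\lambda,\infty)$, $a_i(r)=0$ and $h_j\equiv r$. Thus $G(s)=r^{N-1}s^N/N!$, and \eqref{tangent} and \eqref{lap} are equalities with $b=\ell$. The right side of \eqref{lap} is smallest at $\delta b=N$, so Lemma \ref{bm} is an equality for every $r\in R_i$.
\end{proof}

When the tail of the sum is governed by a single large term, the factor $\kappa_N$ disappears in the limit.

\begin{thm}\label{thm:vre}
Fix $N$ and the distributions, and suppose that Assumption \ref{A} holds with all $\eta_j=0$. Suppose also that $\lambda_j(x)\to0$ as $x\to\infty$ for every $j$, and that $\alpha\sim\sum_j\Fb_j(\gamma)$ as $\gamma\to\infty$. Then $B/\alpha\to1$, and $T_+$ has vanishing relative error. In particular, this holds for i.i.d. subexponential summands with a concave hazard function.
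\end{thm}

\begin{proof}
Let $D=\sum_j\Fb_j(\gamma)$. Lemma \ref{identity}, applied to $X_i$ alone, gives $\int_{R_i}\Fb_i(a_i(r))\,\ell e^{-r\ell}\,dr=\Fb_i(\gamma)$. So $\Fb_i(a_i(r))\,\ell e^{-r\ell}/D$ is the density of a probability measure $Q=Q_\gamma$ on the pairs $(i,r)$. Define two functions of $(i,r)$ by
\[
u=\frac{G(\ell)}{\ell},\qquad v=\frac{e^{r\ell}\,w_{i,r}(\theta^*)}{\ell}.
\]
Then $\E_Q[u]=\alpha/D\to1$ and $\E_Q[v]=B/D$. Lemma \ref{bm} and the inequality $w_{i,r}(\theta^*)\le w_{i,r}(r-1/\ell)$ give
\begin{align}\label{vbound}
v\le\kappa_Nu,\qquad v\le\prod_{j\ne i}M_{j,r}(r-1/\ell).
\end{align}

We first show that $\ell\to\infty$ in $Q$-probability. Fix $L>0$ and let $\gamma>L+1$. If $\ell\le L$, then $a_i(r)\ge\gamma-L$, and so $r\le\lambda_i(\gamma-L-1)$. Moreover, $\Fb_i(a_i(r))e^{-r\ell}=\PP(X_{i,r}>\gamma)\le\Fb_i(\gamma)$. Hence
\[
Q(\ell\le L)\le L\max_i\lambda_i(\gamma-L-1)\to0 .
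\]
Since $0\le W\le S_N$, \eqref{G} gives $u\ge\E[(1-S_N/\ell)_+]$, and therefore $\E_Q[(1-u)_+]\to0$. Together with $\E_Q[u]\to1$, this yields $\E_Q|u-1|\to0$.

Next, consider any sequence of triples $(\gamma,i,r)$ along which $\ell\to\infty$ and $u\to1$. We claim that $\limsup v\le1$. We may assume that $i$ is fixed. Let $H(s)=\E[e^{rW};W\le s]$, as in \eqref{H}. Both $H(s)$ and $V_j(s)$ are nondecreasing in $s$ and are at least $\PP(S_N\le s)$. For $0<\varepsilon<1/2$,
\[
u=\int_0^1H(s\ell)\,ds\ge\Big(\frac12-\varepsilon\Big)\PP(S_N\le\varepsilon\ell)+\frac12H(\ell/2).
\]
It follows that $H(\ell/2)\to1$. Put $y=\ell/(2N)$. Then $\prod_{j\ne i}V_j(y)\le H(\ell/2)$, so $V_j(y)\to1$ and $V_j(y/2)\to1$ for each $j\ne i$. Since $V_j$ is increasing and concave,
\[
V_j(x)\le V_j(y)+\frac{2x}{y}\big(V_j(y)-V_j(y/2)\big)\qquad\text{for all }x>0.
\]
Consequently,
\[
M_{j,r}(r-1/\ell)=\int_0^\infty e^{-s}V_j(s\ell)\,ds\le V_j(y)+4N\big(V_j(y)-V_j(y/2)\big)\to1,
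\]
and the claim follows from \eqref{vbound}.

The claim implies that $(v-1)_+\to0$ in $Q$-probability. By \eqref{vbound}, $v\le\kappa_N(1+|u-1|)$, so $\E_Q[(v-1)_+]\to0$ as well. Thus $\limsup B/D\le1$. Since $B\ge\alpha\sim D$, we get $B/\alpha\to1$, and Theorem \ref{thm:mm} gives the vanishing relative error.

For i.i.d. subexponential summands, $\alpha\sim D$ by definition. Such distributions are long-tailed \cite{fkz}, that is, $\Lambda_j(x+1)-\Lambda_j(x)\to0$. By concavity, this implies $\lambda_j(x)\to0$.
\end{proof}

\subsection{Generation of the Floored and Twisted Distributions}

Let $r<\rho_j$ and $a=a_j(r)<\infty$. For $\operatorname{Re}\theta<r$, \eqref{excess} gives
\begin{align}\label{mgf}
M_{j,r}(\theta)=\int_0^ae^{\theta x}f_j(x)\,dx+\frac{r}{r-\theta}\,e^{\theta a}\,\Fb_j(a).
\end{align}
For real $\theta$, the twisted version of $X_{j,r}$ is a mixture with weights proportional to these two terms. The first part has a PDF proportional to $e^{\theta x}f_j(x)$ on $(0,a)$, and the second is distributed as $a+E/(r-\theta)$. For $r\ge\rho_j$ and $\eta_j<\infty$, one replaces $(a,r)$ by $(\eta_j,\rho_j)$. In the remaining cases, $X_{j,r}=X_j$. When $p=p_{i,r}$, the PDF $g$ in \eqref{ZA} is proportional to $e^{-(r-\theta)x}V_j(x)$. The RV $U$ in \eqref{ZB} is three times the ratio of two independent uniform RVs on $(0,1)$. Algorithm \ref{alg} collects the steps for $T$.

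\begin{algorithm}[H]
\caption{Hazard rate flooring estimator of $\alpha$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} the threshold $\gamma$ and the number of runs $n$.
\STATE Compute the integrands in \eqref{asp} from \eqref{sp}, \eqref{cgf} and \eqref{mgf}, and their total mass $\asp$.
\FOR{$k=1,\dots,n$}
\STATE Draw a component of \eqref{asp} and find its saddlepoint $\theta$.
\STATE Generate $Z$ by \eqref{ZA} in Case A and by \eqref{ZB} in Case B.
\STATE Set $T_k=\sqrt{2\pi}\,\asp Z$.
\ENDFOR
\STATE \textbf{Output:} $(T_1+\dots+T_n)/n$.
\end{algorithmic}
\end{algorithm}

\begin{rem}
Our bounds control the number of runs. We do not analyze the cost or the error of the numerical integration and root finding. The distribution of the component need not be exact, however. If it is replaced by a known density that is everywhere at least $1/c$ times the ideal one, the reweighted estimator is still unbiased, and the bound on its modulus is multiplied by $c$.
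\end{rem}

\section{Applications}

Assumption \ref{A} can be checked on the function $\psi=-f'/f$, which Glaser \cite{glaser} used to classify hazard rates.

\begin{lem}\label{glaser}
Let $f$ be a positive and continuously differentiable PDF on $(0,\infty)$. Suppose that, for some $x_0\in[0,\infty]$, $\psi$ is nondecreasing on $(0,x_0)$ and nonincreasing on $(x_0,\infty)$. Then $f$ satisfies Assumption \ref{A}.
\end{lem}

\begin{proof}
If $x_0=\infty$, take $\eta=\infty$. Otherwise $f$ is log-convex beyond $x_0$, so $1/\lambda(x)=\int_0^\infty f(x+s)/f(x)\,ds$ is nondecreasing there. Let $\eta\le x_0$ be the infimum of the points beyond which $\lambda$ is nonincreasing. Then (a) holds. If $\eta>0$, the minimality of $\eta$ and the continuity of $\lambda'$ give $\lambda'(\eta)=0$. Since $\psi=\lambda-\lambda'/\lambda$, we get $\psi(\eta)=\lambda(\eta)$. The PDF in (b) is continuous and has logarithmic derivative $-\psi(\min(x,\eta))$, which is nonincreasing. It is therefore log-concave.
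\end{proof}

For a Gamma distribution with shape $k$ and scale $\beta$, the function $\psi(x)=(1-k)/x+1/\beta$ is monotone. For the Pareto (Lomax) tail $(1+x/\beta)^{-k}$, the function $\psi(x)=(k+1)/(\beta+x)$ is decreasing, so $\eta=0$. We now turn to the two families studied in \cite{source}.

\subsection{Weibull Distribution}

Here $\Lambda_j(x)=(x/\beta_j)^{k_j}$. If $k_j\ge1$, the PDF is log-concave and we take $\eta_j=\infty$. If $k_j<1$, we take $\eta_j=0$, and
\begin{align}
a_j(r)=\beta_j\Big(\frac{k_j}{r\beta_j}\Big)^{1/(1-k_j)},\qquad R_j=(\lambda_j(\gamma),\infty).
\end{align}
Theorems \ref{thm:sp} and \ref{thm:est} thus hold for all shapes and scales.

Suppose that all $k_j<1$, so that Theorem \ref{thm:mm} applies. The heaviest of the $N$ tails is subexponential, and each other tail is either equal to it or negligible in comparison. This implies $\alpha\sim\sum_j\Fb_j(\gamma)$ \cite[Ch.~3]{fkz}. By Theorem \ref{thm:vre}, $T_+$ has vanishing relative error, however close the shapes are to $1$.

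\subsection{Log-Normal Distribution}

If $\log X_j$ is Gaussian with mean $\mu_j$ and variance $\sigma_j^2$, then
\begin{align}
\psi_j(x)=\frac{\sigma_j^2+\log x-\mu_j}{\sigma_j^2\,x}.
\end{align}
This function increases up to $\exp(1+\mu_j-\sigma_j^2)$ and then decreases, so Lemma \ref{glaser} applies. The point $\eta_j$ is the mode of the hazard rate, $\rho_j$ is its maximum, and $a_j(r)$ is the larger solution of $\lambda_j(x)=r$. Theorems \ref{thm:sp} and \ref{thm:est} therefore hold for all values of $\mu_j$ and $\sigma_j$. They also hold, with the same constants, for sums that combine any of the families in this section.

\section{Comparison of Results}

This section uses closed forms and published data; we have not run new simulations.

\subsection{An Exactly Solvable Case}

Take i.i.d. standard exponential summands, with $\eta_j=0$. For $r>1$, $p_{i,r}$ is the Gamma PDF with shape $N+1$ and rate $r$, and \eqref{mix} becomes
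\[
\alpha=N\int_1^\infty\frac{r^{N-1}\gamma^Ne^{-r\gamma}}{N!}\,dr=\int_\gamma^\infty\frac{x^{N-1}e^{-x}}{(N-1)!}\,dx ,
\]
which is the Gamma tail. The ratio $\alpha/\asp$ equals $\sqrt{2\pi}\,(N+1)^{N+1/2}e^{-N-1}/N!$ at every threshold. It is about $0.96$ for $N=1$ and tends to $1$ as $N$ grows.

\subsection{Efficiency Relative to Hazard Rate Twisting}

One experiment in \cite{source} concerns two Weibull RVs with shapes $0.4$ and $0.8$ and unit scales. It reports the relative error $\epsilon$ of minmax hazard rate twisting, for $5\times10^4$ runs and confidence constant $1.96$. Table \ref{tab} converts these values into relative variances, $5\times10^4(\epsilon/1.96)^2$. They increase with the threshold, as \eqref{hrt} suggests. By Theorem \ref{thm:mm}, the relative variance of $T_+$ is at most $e/2-1<0.36$ at every threshold, and by Theorem \ref{thm:vre} it tends to zero. At $32$ dB this divides the number of runs by more than $500$, although the setup and each run cost more. For any $10$ or any $100$ summands with concave hazard functions, the bound $\kappa_N-1$ is less than $1.95$ and $8.24$, respectively.

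\begin{table}[h]
\centering
\caption{Relative variance for two Weibull RVs with $k_1=0.4$, $k_2=0.8$ and $\beta_1=\beta_2=1$.}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Threshold (dB)&12&17&22&27&32\\
\hline
Hazard rate twisting (simulated in \cite{source})&7.4&15&34&79&194\\
Hazard rate flooring, $T_+$ (proved upper bound)&0.36&0.36&0.36&0.36&0.36\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

For independent summands satisfying Assumption \ref{A}, flooring the hazard rates writes the tail of the sum as an exact mixture of log-concave PDFs. This gives a saddlepoint formula and an unbiased estimator whose guarantees do not depend on the number of summands, the threshold or the parameters. For concave hazard functions, the minmax choice of the exponential twist gives an upper bound on the tail whose worst-case ratio to the true value is exactly $N!\,e^{N-1}N^{-N}$. We do not know the best constants in Theorems \ref{thm:sp} and \ref{thm:est}. A rigorous analysis of the numerical integration also remains to be done.

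\end{document}
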